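# Transitivity Can Cube the Effective Sample Size in Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranking functions are often learned or evaluated from comparisons in which a few anchor examples take part many times. We study the effective sample size of such data when the examples are independent, carry real-valued labels, and reveal only the order of their labels along the edges of a graph $G$. Existing distribution-free bounds count $G$ as roughly its matching number. We show that transitivity can raise this number to its cube, and no further. The relevant quantity is $\Lambda(G)$, the minimum over vertex sets $A$ of $|A|^3$ plus the number of non-isolated vertices of $G-A$. On every graph we construct an unbiased estimate of the ranking error with variance $O(1/\Lambda(G))$, and we derive generalization bounds for kernel-based ranking and for finite classes. This variance is minimax optimal up to a constant on every forest, and up to a logarithm on every graph of bounded degeneracy. On arbitrary graphs, the effective sample size lies between the orders $\Lambda(G)$ and $\Lambda(G)^{5/3}$, and both extremes occur.

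**Keywords:** ranking, generalization bounds, effective sample size, comparison graphs

## 1. Introduction

The first ingredient of any generalization bound is the size of the sample. In classification and regression, this is the number of examples. In ranking, the data are comparisons between examples, and comparisons that share an example are dependent, so it is less clear what should be counted.

Agarwal and Niyogi (2009) analyzed two settings of the ranking problem. In one, the examples have real-valued labels and all pairs are available. In the other, preferences come from an arbitrary pair-wise truth function and are known only on the edges of a graph. Their bounds led them to suggest that the effective sample size is the number of pairs divided by the number of examples.

We ask what the effective sample size is in the setting that lies between these two. The examples have real-valued labels, but the learner is told only which label is larger on each edge. This happens, for instance, when products are judged against a few reference products drawn from the same population. The preferences are then transitive, and our question is how much this transitivity is worth.

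### 1.1 Previous Results

When all pairs are available, generalization in ranking has been studied through U-processes (Clémençon et al., 2008) and through algorithmic stability (Agarwal and Niyogi, 2009; Lei et al., 2020). When pairs are sampled at random, a linear number of them already gives the usual rate (Clémençon et al., 2016; Davy et al., 2026).

For a fixed graph, Usunier et al. (2006) obtained bounds from the fractional coloring inequality of Janson (2004). Wang et al. (2017) improved these by weighting the edges. Their effective sample size is the fractional matching number, which is within a factor $3/2$ of the matching number. To our knowledge, this is the best existing distribution-free guarantee that covers our setting. Wang et al. (2018) obtained faster rates for the excess over the Bayes error, assuming that the preferences are conditionally independent given the instances. That assumption generally fails when preferences come from random labels.

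All of these bounds for fixed graphs concern averages of the loss over observed pairs.

### 1.2 Our Results

We show that such averages can be far from optimal. Suppose that $k\le m/2$ of the $m$ examples serve as anchors and are compared with all the others. The ratio of pairs to examples and the matching number are both of order $k$, but the true effective sample size is of order $\min\{k^3,m\}$. This remains so if each of the other examples is compared with only one anchor, with the anchors sharing the load equally.

More generally, we introduce a graph parameter that gives a guarantee on every graph, determines the effective sample size of every forest, and determines it up to a logarithm for every graph of bounded degeneracy. We also find the largest amount by which a dense graph can exceed it.

Section 2 describes the setting, and Section 3 states the main result. Section 4 constructs the estimates and applies them to learning. Section 5 proves the lower bounds. Section 6 makes comparisons with related work, and Section 7 discusses what remains open.

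## 2. The Ranking Problem with Ordinal Comparisons

Let $G$ be a fixed graph on $\{1,\ldots,m\}$ with at least one edge. Examples $(X_i,Y_i)$ are drawn independently from an unknown distribution $\mathcal D$ on $\mathcal X\times\mathbb R$. The sample $T$ consists of all the instances $X_i$, together with $\mathrm{sgn}(Y_i-Y_j)$ for each edge $ij$.

**Definition 1 (Ordinal loss and expected error)** *An* ordinal loss *is a function $\ell(f,x,x',\sigma)$ of a ranking function $f:\mathcal X\to\mathbb R$, two instances, and a sign $\sigma\in\{-1,0,1\}$, such that $\ell(f,x,x',\sigma)=\ell(f,x',x,-\sigma)$. The* expected $\ell$-error *of $f$ is*
$$R_\ell(f)=\mathbf E\,\ell(f,X,X',\mathrm{sgn}(Y-Y')),$$
*where $(X,Y)$ and $(X',Y')$ are independent draws from $\mathcal D$. We write $R(f)$ when $\ell$ is the 0-1 loss $\mathbf I_{\{\sigma(f(x)-f(x'))<0\}}+\frac12\mathbf I_{\{f(x)=f(x')\}}$.*

It is convenient to remove ties and put the labels on a uniform scale. Let the learner attach an independent uniform variable $\xi\in[0,1]$ to each example, and regard it as part of the instance. If $F$ is the distribution function of $Y$, then
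$$V=F(Y-)+\xi\,(F(Y)-F(Y-))$$
is uniform on $[0,1]$. Almost surely, ordering by $V$ is ordering by $Y$ with ties broken by $\xi$. The learner therefore knows the order of $V_i$ and $V_j$ on each edge. By considering the events $Y>Y'$ and $Y=Y'$ separately, we obtain
$$R_\ell(f)=J(h):=\mathbf E\big[h(X,X')\,\mathbf I_{\{V'<V\}}\big],\tag{1}$$
where $h=2\ell_1+2(\ell_0-\ell_1)\,\mathrm{sgn}(\xi-\xi')$ and $\ell_\sigma=\ell(f,x,x',\sigma)$. Thus it suffices to estimate $J(h)$ for bounded $h$.

Throughout, $c$ and $C$ denote positive universal constants whose values may change, $\asymp$ denotes equality up to such constants, and $\|\cdot\|_p$ denotes the $L^p$ norm of a random variable.

## 3. Effective Sample Size of a Comparison Graph

**Definition 2 (Effective sample size)** *Define $n(G)$ by*
$$\frac1{n(G)}=\sup_{\mathcal X,f}\ \inf_{\widetilde R}\ \sup_{\mathcal D}\ \mathbf E\big(\widetilde R(T)-R(f)\big)^2,$$
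*where the infimum is over all possibly randomized estimates.*

Let $N(G)$ be the number of non-isolated vertices of $G$, and let $\mu(G)$ be its matching number.

**Definition 3 (Cubic cover number)** *Define*
$$\Lambda(G)=\min_{A\subseteq\{1,\ldots,m\}}\big\{|A|^3+N(G-A)\big\}.$$

Deleting $A$ destroys at most $|A|$ edges of a matching, so $\Lambda(G)\ge\mu(G)$. Recall that a graph is *$a$-degenerate* if each of its subgraphs has a vertex of degree at most $a$. Planar graphs are 5-degenerate. Any design in which each new example is compared with at most $a$ earlier ones is $a$-degenerate.

**Theorem 4** *The following statements hold.*

(i) *For every graph,* $\;c\,\Lambda(G)\le n(G)\le C\min\{N(G),\ \mu(G)^3,\ \Lambda(G)^{5/3}\}$.

(ii) *For every forest,* $\;n(G)\le C\,\Lambda(G)$.

(iii) *For every $a$-degenerate graph,* $\;n(G)\le Ca^2\Lambda(G)\ln(2a\Lambda(G))$.

(iv) *There are graphs with $\Lambda(G)$ arbitrarily large and* $n(G)\ge c\,\Lambda(G)^{5/3}$.

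*Moreover, if $\bar n$ is any of the upper bounds in* (i)–(iii), *then every ranking algorithm $T\mapsto f_T$ has $\mathbf E R(f_T)-\inf_fR(f)\ge c/\sqrt{\bar n}$ for some distribution on a two-point instance space.*

In particular, complete graphs and perfect matchings have $n(G)\asymp m$, as one expects. The cubic term matters when the degrees are unequal.

**Example 1** Join $k\le m/2$ anchors to all the other $m-k$ vertices. Deleting fewer than $k$ vertices leaves more than $m/2$ non-isolated ones, so $\Lambda(G)\ge\min\{k^3,m/2\}$. Since $\mu(G)=k$, part (i) gives $n(G)\asymp\min\{k^3,m\}$. Likewise, $k$ disjoint stars with $D$ leaves each have $n(G)\asymp\min\{k^3,kD\}$.

**Example 2** Take disjoint stars with $\lfloor M/i^2\rfloor$ leaves for $1\le i\le\sqrt M$, so that $m\asymp M$. There are fewer pairs than examples, and $\mu(G)\asymp m^{1/2}$. However, $n(G)\asymp\min_{t\ge1}(t^3+m/t)\asymp m^{3/4}$.

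## 4. Generalization Bounds for Ordinal Comparisons

The following result, together with Eq. (1), gives the first inequality of Theorem 4. We allow $h$ to take values in a separable Hilbert space with norm $|\cdot|$, which will let us treat kernel-based algorithms.

**Theorem 5** *For every graph $G$ there are real weights $w_{ij}$, depending only on $G$ and the tie-broken comparisons, with the following property. Whenever $|h|\le1$, the estimate $\widetilde J(h)=\sum_{i,j}w_{ij}h(X_i,X_j)$ satisfies*
$$\mathbf E\,\widetilde J(h)=J(h),\qquad \mathbf E\,|\widetilde J(h)-J(h)|^2\le \frac{C}{\Lambda(G)}.$$

The weights may be negative, and they involve pairs that were never compared. We build them from stars.

### 4.1 A Single Star

For a function $\gamma$ of the instance and $v\in[0,1]$, let
$$P_v^-\gamma=\mathbf E_{X,V}[\gamma(X)\mathbf I_{\{V<v\}}],\qquad P_v^+\gamma=\mathbf E_{X,V}[\gamma(X)\mathbf I_{\{V\ge v\}}].$$
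Put $H(x,v)=P_v^-h(x,\cdot)$. Then $J(h)=\mathbf E H(X,V)$ and $H(x,0)=0$. Because $V$ is uniform, $H$ is 1-Lipschitz in $v$, however irregular $h$ and $\mathcal D$ may be. This is the regularity that transitivity provides.

Consider a star with center $0$ and leaves $1,\ldots,D$, where $D+1$ is a power of two. Let the *rank* $W$ be the number of leaves below the center, and define
$$S^-\gamma=\frac1D\sum_{j:V_j<V_0}\gamma(X_j),\qquad S^+\gamma=\frac1{D+1}\sum_{j:V_j\ge V_0}\gamma(X_j).$$
The second sum includes the center. The estimate $S^-h(X_0,\cdot)$ is unbiased for $J(h)$, but it fluctuates like $H(X_0,V_0)$ even when $D$ is large. We cancel this fluctuation by a correction of mean zero.

Let $r\le\sqrt D$ be a power of two, and split the ranks $0,\ldots,D$ into $r$ consecutive bins of equal size. Write $b(w)$ for the bin of $w$, and put $B=b(W)$. Both $W$ and $B$ are uniformly distributed, and $(b-1)/r\le w/D\le b/r$ for $w$ in bin $b$. Given bounded functions $g_1,\ldots,g_r$, put $g_0=0$ and
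$$\gamma_b=r(g_b-g_{b-1}),\qquad g(x,w)=\frac1{D+1}\sum_{u=0}^w\gamma_{b(u)}(x).$$
For $w$ in bin $b$, the value $g(x,w)$ is a convex combination of $g_{b-1}(x)$ and $g_b(x)$. Define
$$Q=S^-h(X_0,\cdot)-g(X_0,W)+S^+\gamma_B.\tag{2}$$

**Lemma 6** *For any fixed $g_1,\ldots,g_r$, we have $\mathbf EQ=J(h)$.*

**Proof** List the instances of the star as $X_{(0)},\ldots,X_{(D)}$ in increasing order of $V$. By exchangeability, $W$ is uniform and independent of this list. Given the list, the expectation of $S^+\gamma_B$ is
$$\frac1{(D+1)^2}\sum_{w=0}^D\sum_{u\ge w}\gamma_{b(w)}(X_{(u)})=\frac1{D+1}\sum_{u=0}^Dg(X_{(u)},u).$$
This is also the conditional expectation of $g(X_0,W)$. ∎

We shall use the Marcinkiewicz–Zygmund inequality in the form
$$\Big\|\sum_j\zeta_j\Big\|_p\le C\sqrt p\,\Big(\sum_j\|\zeta_j\|_p^2\Big)^{1/2},\qquad p\ge2,\tag{3}$$
for independent centered real variables. For $p=2$ it also holds in Hilbert space. By Minkowski's inequality in $L^{p/2}$, it is enough that the variables be independent and centered conditionally on some $\sigma$-field.

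**Lemma 7** *Let $\gamma(x_0,x)$ be a random function, independent of the star, with $\|\gamma(x_0,x)\|_p\le1$ for all $x_0,x$. Suppose that $p=2$, or that $\gamma$ is real and $p\ge2$. Then, conditionally on $W=w$,*
$$\big\|S^\pm\gamma(X_0,\cdot)-P^\pm_{w/D}\gamma(X_0,\cdot)\big\|_p\le C\sqrt{p/D}.$$

**Proof** Condition also on $(X_0,V_0)=(x_0,v)$ and on which leaves lie below the center, and abbreviate $\gamma(x_0,\cdot)$ to $\gamma$. The lower leaves are independent with law $P_v^-/v$. By Eq. (3), $S^-\gamma$ is within $C\sqrt{p/D}$ of $(w/D)P_v^-\gamma/v$ in $L^p$. By Minkowski's integral inequality,
$$\Big\|\frac wD\frac{P_v^-\gamma}v-P^-_{w/D}\gamma\Big\|_p\le\Big|\frac wD-v\Big|\,\Big\|\frac{P_v^-\gamma}{v}\Big\|_p+\big\|P_v^-\gamma-P^-_{w/D}\gamma\big\|_p\le2\Big|\frac wD-v\Big|.\tag{4}$$
Given only $W=w$, the variable $V_0$ is distributed as the $(w+1)$th smallest of $D+1$ uniform variables. Hoeffding's inequality therefore gives $\|V_0-w/D\|_p\le C\sqrt{p/D}$. The same argument applies to the upper leaves. Including the center and dividing by $D+1$ adds at most $2/D$. ∎

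### 4.2 Stars of Equal Size

**Lemma 8** *From $k$ disjoint stars with $D$ leaves each, where $D+1$ is a power of two, one can form an unbiased estimate of $J(h)$, of the type in Theorem 5, with variance at most $C/\min\{kD,k^3\}$.*

**Proof** If $k<3$, use a single edge. Otherwise form three batches of $\lfloor k/3\rfloor$ stars, and let $r$ be the largest power of two not exceeding $\min\{k,\sqrt D\}$.

In each of the first two batches, and for each $b$, select the star whose value of $W/D$ is nearest to $b/r$, breaking ties by index. The ranks are independent and uniform, so this distance exceeds $t+2/D$ with probability at most $(1-t)^{\lfloor k/3\rfloor}$ for $0\le t\le1$. Its $L^2$ norm is therefore at most $C/r$.

Let $g_b(x)=S^-h(x,\cdot)$, computed on the selected star of the first batch. Applying Lemma 7 conditionally on the ranks, and using the Lipschitz property of $H$, we get
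$$\sup_x\|g_b(x)-H(x,b/r)\|_2\le C/r,\qquad\text{and hence}\qquad\sup_x\|\gamma_b(x)\|_2\le C.\tag{5}$$
In particular, $\|P_v^+\gamma_b-P_{v'}^+\gamma_b\|_2\le C|v-v'|$. Let $q_b=S^+\gamma_b$, computed on the selected star of the second batch. Lemma 7 now gives
$$\|q_b-P_{b/r}^+\gamma_b\|_2\le C/r.\tag{6}$$

Our estimate is the average, over the third batch, of
$$Q-q_B+\frac1r\sum_{b=1}^rq_b.$$
Given the first two batches, these terms are independent, and each has mean $J(h)$ by Lemma 6 and the uniformity of $B$. The variance of the estimate is thus at most $\|Q-q_B\|_2^2/\lfloor k/3\rfloor$. Now
$$\begin{aligned}Q-q_B={}&\big[S^-h(X_0,\cdot)-H(X_0,W/D)\big]+\big[H(X_0,W/D)-g(X_0,W)\big]\\&+\big[S^+\gamma_B-P^+_{B/r}\gamma_B\big]+\big[P^+_{B/r}\gamma_B-q_B\big].\end{aligned}$$
Each bracket has $L^2$ norm at most $C/r$. For the first and third this follows from Lemma 7. For the second and fourth it follows from Eqs. (5) and (6) and the independence of the batches. The variance is therefore at most $C/(kr^2)$, as required. ∎

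### 4.3 General Graphs

**Lemma 9** *Write $\Lambda=\Lambda(G)$. The graph $G$ contains a family of vertex-disjoint stars, of which $k_t$ have $D_t=2^t-1\le2\Lambda^{2/3}$ leaves, such that $\sum_t\min\{k_tD_t,k_t^3\}\ge c\Lambda$.*

**Proof** Let $D=\lceil\Lambda^{2/3}\rceil$. Visit the vertices in turn, and let each point to a neighbor that has so far received fewer than $D$ pointers, if there is one. Let $M$ be the number of pointers, and let $A$ be the set of vertices that receive $D$ of them. A vertex that does not point has all its neighbors in $A$, so $N(G-A)\le M$. Also $|A|\le M/D$. Hence $\Lambda\le M^3/\Lambda^2+M$, which forces $M\ge\Lambda/2$.

Color the vertices red or blue at random. For some coloring, at least $M/4$ pointers go from red to blue, and these form disjoint stars. Rounding the star sizes down to the form $2^t-1$ leaves $\sum_tk_tD_t\ge\Lambda/16$. The values of $t$ with $k_t\le\sqrt{D_t}/200$ contribute at most
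$$\frac1{200}\sum_{t:D_t\le D}D_t^{3/2}\le\frac{D^{3/2}}{100}\le\frac\Lambda{32}$$
to this sum. All other values of $t$ satisfy $k_t^3\ge k_tD_t/200^2$. ∎

**Proof** *(of Theorem 5)* Apply Lemma 8 to each size class in Lemma 9. The resulting estimates are independent and unbiased. Averaging them with weights proportional to $\min\{k_tD_t,k_t^3\}$ gives variance at most $C/\Lambda$. ∎

### 4.4 Ranking Algorithms

Let $\mathcal F$ be a separable reproducing kernel Hilbert space with $K(x,x)\le\kappa^2$, and write $K_x=K(x,\cdot)$. Replacing label differences by signs in the least squares ranking loss of Agarwal and Niyogi (2009) gives
$$\ell_{\rm sq}(f,x,x',\sigma)=\big(|\sigma|-\sigma(f(x)-f(x'))\big)^2=\langle z,u_f\rangle^2,$$
where $z=(|\sigma|,-\sigma(K_x-K_{x'})/\kappa)$ and $u_f=(1,\kappa f)$ lie in $\mathbb R\oplus\mathcal F$. The operator $z\otimes z$ has the symmetry of Definition 1 and has Hilbert–Schmidt norm at most 5. We can therefore estimate $\Sigma=\mathbf E[z\otimes z]$ by Eq. (1) and Theorem 5. Let $\widetilde\Sigma$ be the positive part of this finite-rank estimate, and put $\widetilde R(f)=\langle u_f,\widetilde\Sigma u_f\rangle$, a convex quadratic function of $f$.

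**Corollary 10** *Let $0<\delta<1$ and $\varepsilon=C/\sqrt{\delta\Lambda(G)}$, and let $f_T$ minimize $\widetilde R(f)+\varepsilon\kappa^2\|f\|_K^2$ over $\mathcal F$. With probability at least $1-\delta$,*
$$R_{\ell_{\rm sq}}(f_T)\le\widetilde R(f_T)+\varepsilon(1+\kappa^2\|f_T\|_K^2)\le\inf_{f\in\mathcal F}\big\{R_{\ell_{\rm sq}}(f)+2\varepsilon(1+\kappa^2\|f\|_K^2)\big\}.$$

**Proof** Taking the positive part is a projection onto a closed convex set containing $\Sigma$. By Theorem 5 and Markov's inequality, $\|\widetilde\Sigma-\Sigma\|_{\rm HS}\le\varepsilon$ with probability at least $1-\delta$. On this event, $|\widetilde R(f)-R_{\ell_{\rm sq}}(f)|\le\varepsilon(1+\kappa^2\|f\|_K^2)$ for all $f$. Both inequalities follow, the second by the definition of $f_T$. ∎

For arbitrary bounded losses, including the 0-1 loss, a variant of the estimate has exponential tails.

**Theorem 11** *Let $0\le\ell\le1$, let $\mathcal F$ be a finite class, let $0<\delta<1$, and put $L=\ln(8|\mathcal F|/\delta)$. If $G$ contains $k$ disjoint stars with $D$ leaves each, then there are estimates $\widetilde R_\ell(f)$ such that, with probability at least $1-\delta$,*
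$$\max_{f\in\mathcal F}|\widetilde R_\ell(f)-R_\ell(f)|\le C\ln\frac{8k}\delta\left(\sqrt{\frac L{kD}}+\min\Big\{\sqrt{\frac L{k^3}},\ \frac1k\Big\}\right).$$
*On every graph, the same holds with right-hand side $C\ln^{3/2}(8\Lambda(G)/\delta)\sqrt{L/\Lambda(G)}$.*

The proof is in Appendix A. Minimizing $\widetilde R_\ell$ gives an excess error within $\mathcal F$ of at most twice this bound. The cost of having few anchors is at most $C\ln(8k/\delta)/k$, however large the class is. By contrast, the matching bound $\sqrt{L/k}$ says nothing unless $k$ exceeds $L$.

## 5. Lower Bounds

Let $X$ be uniform on $\{-1,1\}$, and split $[1/4,3/4]$ into $r$ equal blocks. For $\theta\in[-1/2,1/2]^r$, let $\phi_\theta$ equal $-\theta_b$ on the left half of block $b$, equal $\theta_b$ on its right half, and vanish outside the blocks. Given $X=x$, let $Y$ have density $1+x\phi_\theta$ on $[0,1]$.

The label $Y$ is then uniform for every $\theta$. At a point of block $b$, its conditional density and conditional distribution function depend only on $\theta_b$. Since
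$$\mathbf E[\mathrm{sgn}(X-X')\,\mathrm{sgn}(Y-Y')]=\mathbf E[X(2Y-1)]=\frac{1}{8r^2}\sum_b\theta_b,$$
we have
$$R(f)=\frac12-\frac{\mathrm{sgn}(f(1)-f(-1))}{16r^2}\sum_b\theta_b.\tag{7}$$

The idea is to reveal the labels of a set $A$ and to vary $\theta$ on the blocks that these labels miss.

**Lemma 12** *Let $A$ be a vertex set, let $r\ge\max\{2|A|,1600\}$, and let $0<\alpha\le1$. Suppose that, conditionally on any values $(x_i,y_i)_{i\in A}$, the laws of $T$ under $\theta$ and $\theta'$ are within total variation distance $1/2$ whenever*
$$\max_b|\theta_b-\theta_b'|\le40\alpha/\sqrt r\quad\text{and}\quad\theta_b=\theta_b'\text{ on every block containing some }y_i,\ i\in A.\tag{8}$$
*Then every ranking algorithm has expected excess error at least $c\alpha r^{-3/2}$ for some $\theta$, and $n(G)\le Cr^3/\alpha^2$.*

**Proof** Let $z$ be a standard Gaussian vector in $\mathbb R^r$. Use the prior $\theta_b(z)=\alpha(\Phi(z_b)-1/2)$, where $\Phi$ is the standard normal distribution function. Condition on the labels in $A$, which are independent of $z$. Let $e$ be the indicator vector of the blocks that they miss, so that $e$ has at least $r/2$ ones.

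Put $t=40/\sqrt r\le1$ and $\theta^\pm=\theta(z\pm te)$. These two vectors satisfy Eq. (8). They also give the same conditional law to the instances in $A$. Hence they give laws of $T$ within distance $1/2$.

We have $\mathbf E\,\Phi(z_b+t)-1/2=\Phi(t/\sqrt2)-1/2\ge t/5$. Each of the sums $\pm\sum_b\theta_b^\pm$ thus has mean at least $4\alpha\sqrt r$ and variance at most $\alpha^2r/4$. By Chebyshev's inequality, with probability at least $5/8$,
$$\sum_b\theta_b^+\ge2\alpha\sqrt r,\qquad\sum_b\theta_b^-\le-2\alpha\sqrt r,\qquad|\langle z,e\rangle|\le2\sqrt r.$$
For such $z$, Eq. (7) and the total variation bound show that the expected excess errors under $\theta^+$ and $\theta^-$ sum to at least $\alpha r^{-3/2}/16$. Also, the Gaussian density at $z\pm te$ is at least $\exp(-2t\sqrt r-t^2r/2)=c$ times the density at $z$. Write the Bayes risk once with each of the substitutions $z\mapsto z\pm te$, and average the two expressions. This gives the first claim.

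For the second claim, take an estimate of $R(f)$ for $f(x)=x$. Output $f$ if the estimate is below $1/2$, and $-f$ otherwise. By Eq. (7), the excess error of this algorithm is at most twice the estimation error. ∎

All upper bounds on $n(G)$ below come from Lemma 12, so they also prove the final assertion of Theorem 4.

### 5.1 General Graphs

**Proof** *(of the upper bound in Theorem 4(i))* Fix $A$, and write $N=N(G-A)$ and $r=1600(|A|+1)$. Condition on the examples in $A$, and suppose that Eq. (8) holds. A vertex isolated in $G-A$ contributes only its instance and its position relative to labels in $A$. These have the same law under $\theta$ and $\theta'$.

Reveal the other $N$ examples completely. Each contributes a chi-squared divergence, and hence a Kullback–Leibler divergence, of at most $1600\alpha^2/r$. By Pinsker's inequality, Lemma 12 applies with $\alpha=\frac1{80}\sqrt{r/(r+N)}$. Therefore
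$$n(G)\le C(|A|+1)^2\big(|A|+1+N(G-A)\big).$$
Now take $A$ to be, in turn, the empty set, the vertex set of a maximum matching, and a minimizer in Definition 3. ∎

### 5.2 Forests and Sparse Graphs

Revealing the labels of $G-A$ is wasteful when $G$ is sparse. Under Eq. (8), the densities differ by up to order $r^{-1/2}$, but the distribution functions differ by at most order $r^{-3/2}$. The next lemma shows that sparse comparisons detect only the smaller difference.

Order the vertices outside $A$. The *parents* of $j\notin A$ are its neighbors in $A$ together with its earlier neighbors outside $A$. Let $p_j$ be the number of its parents, and let $a_j$ be the number that lie outside $A$.

**Lemma 13** *Let $a\ge\max\{1,\max_ja_j\}$ and $r\ge1600$, and suppose that Eq. (8) holds with $\alpha=1$. Then the conditional laws of $T$ under $\theta$ and $\theta'$ are within total variation distance $4Z+\sqrt Z$, where*
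$$Z\le\frac C{r^3}\sum_{j\notin A}a_j\big(a+(p_j-1)\ln r\big).$$

The proof deforms the labels one vertex at a time while preserving the comparisons. It is given in Appendix B.

**Proof** *(of Theorem 4(ii) and (iii))* Let $A$ attain $\Lambda=\Lambda(G)$.

If $G$ is a forest, root each tree and order the vertices by depth. Then $a_j\le1$ and $\sum_ja_j\le N(G-A)$. When $a_j=1$, the other $p_j-1$ parents of $j$ are its tree children in $A$. Hence $\sum_ja_j(p_j-1)\le|A|$, and
$$Z\le Cr^{-3}(\Lambda+|A|\ln r).$$
Lemma 12 therefore applies with $\alpha=1$ and $r=\lceil C_1\Lambda^{1/3}\rceil$ for a large constant $C_1$. This proves (ii).

If $G$ is $a$-degenerate, enlarge $A$ by repeatedly adding a vertex with at least $2a$ neighbors in the current set. Any $s$ vertices span at most $as$ edges, so after $t$ additions we have $2at\le a(|A|+t)$. Thus the set at most doubles in size, and $N(G-A)$ does not increase. Order the remaining vertices so that $a_j\le a$. Then $p_j\le3a$ and $\sum_ja_j\le a\Lambda$, so
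$$Z\le Ca^2\Lambda r^{-3}\ln r.$$
Lemma 12 applies with $\alpha=1$ and $r=\lceil C_1(a^2\Lambda\ln(2a\Lambda))^{1/3}\rceil$. This proves (iii). ∎

### 5.3 Dense Graphs

Some sparsity assumption is necessary in the preceding result.

**Proof** *(of Theorem 4(iv))* Join $k\ge2$ anchors to $k^5$ other vertices, and let $k^3$ of the latter form a clique. Then $\lfloor k^3/2\rfloor\le\mu(G)\le\Lambda(G)\le2k^3$.

Condition on the anchors. Their values of $V$ cut $[0,1]$ into gaps of lengths $s_0,\ldots,s_k$. Write $J(h)=J_1+J_2$, where $J_1$ is the contribution of pairs in different gaps and $J_2$ that of pairs in the same gap. For any two non-anchors, the learner can tell whether they lie in different gaps, and in that case knows their order. Averaging over $\lfloor k^5/2\rfloor$ disjoint pairs therefore estimates $J_1$ without bias and with variance at most $C/k^5$.

Estimate $J_2$ by the complete U-statistic on the clique. Its symmetrized kernel is bounded by the indicator that the two points share a gap. By the variance formula of Hoeffding (1948), its variance is at most
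$$C\Big(k^{-3}\sum_is_i^3+k^{-6}\sum_is_i^2\Big).$$
Since $\mathbf E\sum_is_i^3\le6/k^2$ and $\mathbf E\sum_is_i^2\le2/k$, we conclude that $n(G)\ge ck^5$. ∎

## 6. Comparisons With Related Work

### 6.1 Comparison with Agarwal and Niyogi (2009) and Wang et al. (2017)

Theorem 19 of Agarwal and Niyogi needs a super-linear number of edges, and so gives no rate on forests. Theorem 6 of Wang et al. gives an error of order $\mu(G)^{-1/2}$ for a fixed ranking function. Our rate $\Lambda(G)^{-1/2}$ is never worse in order, and can be as small as $\mu(G)^{-3/2}$.

Those results also apply to intransitive preferences, for which the improvement in Example 1 is impossible. To see this, give each example a hidden trait $\tau_i$, independent of the instances, with density proportional to $\cos^2(4\pi u)$ on $[-1/8,1/8]$. Let a tie-free $f$ order the pair $ij$ correctly with probability $1/2+\tau_i+\tau_j$, independently across pairs given the traits. Shifting all traits by a small $t$ changes the error of $f$ by $2t$. Its effect on the data is the same as that of shifting only the $k$ anchors by $2t$, which costs $O(kt^2)$ in squared Hellinger distance. No estimate can then have worst-case error below $c/\sqrt k$.

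### 6.2 Comparison with Randomized Quadrature

The rate $k^{-3/2}$ for randomized integration of a Lipschitz function is classical (Bakhvalov, 1959; Haber, 1966), as is the use of independent bumps for lower bounds. Lemma 8 borrows nearest-neighbor control variates (Leluc et al., 2023) and sample splitting (Blanchet et al., 2023). Stratifying by the rank of a unit within a comparison set is the idea of judgement post-stratification (MacEachern et al., 2004).

In quadrature, the nodes are observed and the measure is known, so the control variate can be integrated. Here $V_0$ is unobserved and the joint law of $(X,V)$ is unknown. Lemma 6 replaces the unavailable integral by a statistic of the same star. In the other direction, a bump argument alone bounds $n(G)$ by $C\mu(G)^3$, and Lemma 13 is what brings this down to $\Lambda(G)$.

### 6.3 Comparison with Score Estimation on Graphs

Shah et al. (2016), Pananjady et al. (2017) and Hendrickx et al. (2019) relate ranking accuracy to the spectrum, the degrees, or the resistances of the comparison graph. Their target is the scores or preference probabilities of the items in the graph. Ours is the error on new examples. That error can be estimated well even when the graph is disconnected and almost every example has been compared only once.

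## 7. Discussion

We have shown that when preferences come from real-valued labels, $k$ anchors can be worth $k^3$ independent examples. The cubic cover number describes this gain up to constants on forests, and up to a logarithm on graphs of bounded degeneracy. We have not tried to optimize the constants.

Several questions remain open. For dense graphs we have sharp extremes but no formula, and we do not know whether the logarithm in Theorem 4(iii) is needed. Our lower bounds concern classes of constant size, so they do not settle the dependence on $|\mathcal F|$ in Theorem 11. It would also be useful to know how much of the gain survives when the comparisons themselves are noisy.

## Appendix A. Proof of Theorem 11

We use Hoeffding's and Bernstein's inequalities in the following forms (Vershynin, 2018, Chapter 2). Let $L\ge1$, and consider $t$ independent centered variables. If each has $L^p$ norm at most $s\sqrt p$ for all $p\ge2$, then their sum has absolute value at most $Cs\sqrt{tL}$, except with probability $e^{-L}/2$. If each has $L^p$ norm at most $sp$, the same holds with $Cs(\sqrt{tL}+L)$.

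By discarding at most half of the leaves, we may assume that $D+1$ is a power of two. By Eq. (1), it suffices to estimate $J(h)$ for $|\mathcal F|$ real functions with $|h|\le1$. Put $\Gamma=\ln(8k/\delta)$ and
$$\rho=\min\big\{\sqrt{D/\Gamma},\ k/(24\Gamma),\ \sqrt{kD/L}\big\}.$$
If the first term is below 1, averaging over one edge per star gives the result. If either of the other terms is below 1, the claimed bound exceeds a positive constant and is trivial; for the second term, use $\Gamma\le L+\ln k$. Otherwise, let $r$ be the largest power of two not exceeding $\rho$.

**The estimate.** Form two batches of $\lfloor k/2\rfloor$ stars, and put $q=\lceil k/(6r)\rceil$. By the Chernoff and Hoeffding bounds, each of the following events fails with probability at most $\delta/4$:

(a) every bin contains the ranks of at least $q$ stars from each batch;

(b) $|V_0-W/D|\le1/r$ in every star.

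Neither event involves $h$. Condition on the bins of all stars, assume (a), and keep the first $q$ stars in each bin of each batch. The stars remain independent. Let $g_b(x)$ be the average of $S^-h(x,\cdot)$ over bin $b$ of the first batch. Let $\widetilde J$ be the average of $Q$ over the $rq$ stars kept in the second batch.

**A decomposition.** Let $\nu_b$ be the average of the measures $S^+$ over bin $b$ of the second batch. Let $\mathcal G$ be generated by the centers $(X_0,V_0)$ and all comparisons within the stars. Given $\mathcal G$, the leaves are independent. Write $\bar g_b$ and $\bar\nu_b$ for conditional expectations given $\mathcal G$, and put $e_b=g_b-\bar g_b$ and $\nu_b'=\nu_b-\bar\nu_b$. On (b), Eq. (4) and its analogue for $S^+$ give
$$|\bar g_b(x)-H(x,b/r)|\le C/r,\qquad|\bar\nu_b\gamma-P^+_{b/r}\gamma|\le C/r\quad\text{for }|\gamma|\le1.\tag{9}$$

Let $J^\circ$ be the estimate computed with $\bar g_b$ in place of $g_b$. Since Eq. (2) is affine in these functions, summation by parts gives
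$$\widetilde J-J(h)=(J^\circ-J(h))+\sum_b\pi_be_b+\sum_b\nu_b'e_b-\sum_b\nu_b'e_{b-1}.$$
Here $e_0=0$, $\bar\nu_{r+1}=0$ and $\pi_b=\bar\nu_b-\bar\nu_{b+1}-\chi_b$. The measure $\chi_b$ comes from the term $g(X_0,W)$; it puts mass at most $1/(rq)$ on each second-batch center in bins $b$ and $b+1$. Thus $\pi_b$ is $\mathcal G$-measurable, and on (b) it has total variation norm at most $C/r$, by Eq. (9).

**The first term.** Condition on the first batch, and assume (b) for that batch only. The bins have equal weights, so $J^\circ$ has mean $J(h)$ by Lemma 6. By Eq. (9), the functions $\bar\gamma_b=r(\bar g_b-\bar g_{b-1})$ are bounded by $C$. By Lemma 7, each summand in bin $b$ is therefore the sum of the constant $P^+_{b/r}\bar\gamma_b$, a term bounded by $C/r$, and a term with $L^p$ norms at most $C\sqrt{p/D}$. Treating the last two terms separately gives, except with probability $e^{-L}$,
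$$|J^\circ-J(h)|\le\frac Cr\min\{1,\sqrt{L/k}\}+C\sqrt{L/(kD)}.$$

**The remaining terms.** Condition on $\mathcal G$ and assume (b). The second term is a sum of at most $rqD$ independent centered variables, each bounded by $C/(rqD)$. Except with probability $e^{-L}$, its absolute value is at most $C\sqrt{L/(kD)}$.

Each of the last two terms is a sum of $r$ independent centered variables. Applying Eq. (3) once to the leaves of each batch bounds their $L^p$ norms by $Cp/(qD)$. Except with probability $e^{-L}$, each sum therefore has absolute value at most
$$\frac{Cr}{kD}\big(\sqrt{rL}+L\big)\le C\sqrt{L/(kD)},$$
where we used $r^3\le kD$ and $r^2L\le kD$.

A union bound over $\mathcal F$, together with $1/r\le2/\rho$, proves the first claim. For the second, Lemma 9 supplies a size class with $\min\{kD,k^3\}\ge c\Lambda/\ln(2\Lambda)$. If it has more than $\Lambda$ stars, keep only $\Lambda$ of them. Then apply the first claim. ∎

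## Appendix B. Proof of Lemma 13

The proof uses a triangular change of variables. Deforming a configuration locally to respect hard constraints, and paying through the Jacobian, is an idea from statistical mechanics; see Richthammer (2007).

Condition also on all instances. Let $F_j$ and $F_j'$ be the distribution functions of $Y_j$ under $\theta$ and $\theta'$. Their densities lie in $[1/2,3/2]$. They agree outside $[1/4,3/4]$ and at every $y_i$ with $i\in A$, and they differ everywhere by at most $\eta=10r^{-3/2}$.

Draw the labels under $\theta$, so that the variables $U_j=F_j(Y_j)$, $j\notin A$, are independent and uniform. We define new labels by $Y_i'=Y_i$ for $i\in A$ and
$$U_j'=\psi_j(U_j),\qquad Y_j'=(F_j')^{-1}(U_j')\qquad\text{for }j\notin A.$$
Here $\psi_j$ is an increasing bijection of $[0,1]$ determined by the earlier vertices. Each $j\notin A$ also receives an integer *level* $l_j\ge0$.

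**The construction.** For each parent $i$ of $j$, put
$$t_{ij}=F_j(Y_i),\qquad d_{ij}=F_j'(Y_i')-t_{ij}.$$
The comparison on the edge $ij$ is preserved if $\psi_j(t_{ij})=t_{ij}+d_{ij}$. For $i\in A$ we have $d_{ij}=0$. For $i\notin A$, put
$$\beta_{ij}=\min\Big\{\frac{2^{-l_i}}{32a},\ \frac12\min_{i'}|t_{ij}-t_{i'j}|\Big\},$$
where $i'$ ranges over all other parents of $j$. This number is positive almost surely.

If $0<|d_{ij}|\le\beta_{ij}/2$, form the piecewise linear tent of signed height $d_{ij}$ on the base $(t_{ij}-\beta_{ij},t_{ij}+\beta_{ij})$. Let $\psi_j$ be the identity plus the sum of these tents. Their bases are disjoint, and no base contains the point $t_{i'j}$ of another parent. The slopes of $\psi_j$ lie in $[1/2,3/2]$. If $U_j$ lies in the base belonging to $i$, say that $i$ *pushes* $j$, and set $l_j=l_i+1$. Otherwise set $l_j=0$.

A vertex of level $l$ ends a chain of pushes $i_0,\ldots,i_l$, along which
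$$|Y_{i_{u+1}}-Y_{i_u}|\le\frac{2^{-u}}{16a},\qquad0\le u<l.\tag{10}$$
A vertex $i$ of level zero has $d_{ij}\ne0$ only if $Y_i\in[1/4,3/4]$. Hence every vertex that produces a tent has its label in $[1/8,7/8]$. By induction along the order, all bases lie inside $[0,1]$, and the construction is well defined.

The density bounds give $|Y_i'-Y_i|\le2(|U_i'-U_i|+\eta)$, and so $|d_{ij}|\le3|U_i'-U_i|+4\eta$. Induction on the level yields
$$|d_{ij}|\le4^{l_i+1}\eta.\tag{11}$$

**The distance between the laws.** For each parent $i\notin A$ of $j$, let
$$c_{ij}=\min\{d_{ij}^2/\beta_{ij},\ |d_{ij}|\},$$
and let $Z$ be the sum of $\mathbf Ec_{ij}$ over all such pairs.

The comparison on $ij$ can change only if $|d_{ij}|>\beta_{ij}/2$. In that case $\psi_j$ fixes $t_{ij}$, and a change requires $U_j'$ to lie between $t_{ij}$ and $t_{ij}+d_{ij}$. Given the earlier vertices, this has probability at most $2|d_{ij}|\le4c_{ij}$. Thus $Y$ and $Y'$ produce the same sample except with probability $4Z$.

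The map $U\mapsto U'$ is a triangular bijection. Writing $\dot\psi_j$ for the derivative, the Kullback–Leibler divergence of the law of $U'$ from the uniform law is
$$-\sum_j\mathbf E\ln\dot\psi_j(U_j)\le\sum_j\mathbf E\big(\dot\psi_j(U_j)-1\big)^2\le2Z.$$
The first inequality uses $\int_0^1(\dot\psi_j-1)=0$ and $-\ln(1+s)\le-s+s^2$ for $|s|\le1/2$. The second holds because each tent contributes $2d_{ij}^2/\beta_{ij}=2c_{ij}$. If $U'$ were exactly uniform, $Y'$ would have the law prescribed by $\theta'$. Pinsker's inequality now gives the distance bound $4Z+\sqrt Z$.

**The bound on $Z$.** By Eq. (11) and the definition of $\beta_{ij}$,
$$c_{ij}\le C\,32^{l_i}\eta^2\Big(a+\sum_{i'}\min\Big\{\frac1{|Y_i-Y_{i'}|},\frac1\eta\Big\}\Big).\tag{12}$$
We claim that, for every $i\notin A$ and every $i'\ne i$,
$$\mathbf P(l_i=l\mid Y_i,Y_{i'})\le2^l\,2^{-l(l-1)/2}.\tag{13}$$

There are at most $a^l$ possible chains of length $l$ ending at $i$. Given all other labels, the label $Y_{i_u}$ satisfies constraint $u$ of Eq. (10) with probability at most $2^{-u}/a$. Integrating successively from $i_0$ shows that the chains avoiding $i'$ contribute at most $2^{-l(l-1)/2}$.

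For each $v<l$, there are at most $a^{l-1}$ chains with $i_v=i'$. For these, drop constraint $v$ and integrate the two remaining pieces, starting from $i_0$ and from $i_{v+1}$. They contribute at most $2^v2^{-l(l-1)/2}$. Summing over $v$ proves Eq. (13).

It follows that $\mathbf E[32^{l_i}\mid Y_i,Y_{i'}]\le C$. Since $Y_i$ is independent of $Y_{i'}$ and has density at most $3/2$,
$$\mathbf E\min\Big\{\frac1{|Y_i-Y_{i'}|},\frac1\eta\Big\}\le3\big(1+\ln(1/\eta)\big)\le C\ln r.$$
Taking expectations in Eq. (12) gives $\mathbf Ec_{ij}\le Cr^{-3}(a+(p_j-1)\ln r)$. Summing over $i$ and $j$ completes the proof. ∎
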